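\documentclass[onecolumn,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Inc}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\con}{\overline{\mathrm{con}}}

\begin{document}

\title{Universality of determinant inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cone of all multiplicative inequalities among the principal
minors of real $n\times n$ positive definite matrices, or equivalently, of all
linear entropy inequalities for $n$ scalar Gaussian random variables. We show
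that these cones are universal. As $n$ varies, their rational linear sections
are exactly the pointed cones of multiplicative inequalities valid on subsets
of a positive orthant that are semialgebraic over $\Q$. Deciding a determinant
inequality with integer exponents is complete for the universal theory of the
reals, even if only minors of order at most four occur. Finally, for every
$n\ge4$ the cone is not semialgebraic over $\R$, which answers a question of
Boege and Bouthat. Together with addition and multiplication, it defines the
real exponential function.
\end{abstract}

\section{Introduction}

Fix a ground set $\N=\{1,\ldots,n\}$, and let $K$ be a real symmetric positive
definite matrix indexed by $\N$. For $\alpha\subseteq\N$, write $|K_\alpha|$
for the principal minor on the rows and columns in $\alpha$, with
$|K_\emptyset|=1$. Juxtaposition of sets or indices denotes union. A
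\emph{determinant inequality} is a statement
\begin{align}\label{eq:det}
\prod_{\emptyset\ne\alpha\subseteq\N}|K_\alpha|^{c_\alpha}\ge1
\end{align}
with real exponents. It is \emph{valid} if it holds for every such $K$. Two
examples will be important for us.
\begin{enumerate}
\item The Koteljanskii inequality: for disjoint $\alpha,\beta,\gamma$,
\begin{align}\label{eq:kot}
\frac{|K_{\alpha\gamma}|\,|K_{\beta\gamma}|}
{|K_\gamma|\,|K_{\alpha\beta\gamma}|}\ge1 .
\end{align}
\item The Ingleton ratio, which obeys \eqref{eq:det} only up to a constant:
\begin{align}\label{eq:ing}
\frac{|K_{12}||K_{13}||K_{14}||K_{23}||K_{24}|}
{|K_1||K_2||K_{34}||K_{123}||K_{124}|}\ge\frac{16}{27}.
\end{align}
This best constant was conjectured in \cite{HJ} and established in
\cite{BB,Sendov}.
\end{enumerate}

Building on the information-theoretic method of \cite{CT}, Chan, Guo and Yeung
\cite{CGY} sought a characterisation of all valid determinant inequalities.
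They reduced it to determining the closed convex cone generated by the entropy
functions of scalar Gaussian variables. They also showed that Shannon-type
inequalities suffice for $n\le3$ (see also \cite{JB}). For $n\ge4$, Boege and
Bouthat \cite{BB} proved that the cone $\A_n$ of valid inequalities is neither
polyhedral nor semialgebraic over $\Q$. They left open whether $\A_4$ is
semialgebraic when transcendental coefficients are allowed.

In this paper, we determine how complicated the cones $\A_n$ are, in three
senses.
\begin{enumerate}
\item \emph{Geometry.} Take finitely many positive quantities that range over
a semialgebraic set defined over $\Q$ and satisfy no nontrivial multiplicative
identity. The cone of all multiplicative inequalities among them is a rational
linear section of some $\A_n$, and all such sections arise in this way
(Theorem~\ref{thm:universal}).
\item \emph{Complexity.} For integer exponents, with $n$ part of the input,
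validity of \eqref{eq:det} is complete for the universal theory of the reals.
So is validity up to a positive constant (Theorem~\ref{thm:complexity}).
\item \emph{Definability.} The cone $\A_n$ is semialgebraic over $\R$ if and
only if $n\le3$. For every $n\ge4$, this cone and the exponential function
define each other over the real field (Theorem~\ref{thm:four}).
\end{enumerate}

The first two results rest on one construction. It is classical that
incidences of points and lines can encode polynomial equations
\cite{Mnev,Shor}, and Boege \cite{Boege} used this to determine the complexity
of Gaussian conditional independence inference. In that problem, equations are
available as hypotheses, whereas \eqref{eq:det} has no hypotheses. Raising
Koteljanskii ratios to a large power does not in general replace them, since
there are constrained inequalities for which no power suffices \cite{KR,BB}.
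Our main step is to build a penalty, on a larger ground set, for which a fixed
power does suffice.

\section{Determinant inequality framework}\label{sec:framework}

Logarithms are natural and act coordinatewise on vectors. For $E\subseteq\R^k$,
let $\con(E)$ be the smallest closed convex cone containing $E$. A cone is
\emph{pointed} if it contains no line.

\begin{definition}[Determinant cones]
Let $\Psi_n$ be the set of vectors
$(\log|K_\alpha|)_{\emptyset\ne\alpha\subseteq\N}$, where $K$ ranges over the
positive definite matrices. Let $\A_n$ be the set of exponent vectors $c$ for
which \eqref{eq:det} is valid.
\end{definition}

The cones $\A_n$ and $\con(\Psi_n)$ are dual to each other. If
$X_1,\ldots,X_n$ are jointly Gaussian with covariance matrix $K/(2\pi e)$, then
$\log|K_\alpha|=2h(X_\alpha)$. Hence $\A_n$ is also the cone of linear entropy
inequalities for scalar Gaussian variables \cite{CGY}.

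The cone $\A_n$ is pointed. Indeed, suppose that $\pm c\in\A_n$. Evaluate
\eqref{eq:det} at the identity matrix plus
$t\mathbf 1_\beta\mathbf 1_\beta^\top$ and let $t\to\infty$. This gives
$\sum_{\alpha\cap\beta\ne\emptyset}c_\alpha=0$ for every $\beta$, and so $c=0$
by M\"obius inversion.

A \emph{form} is a function $K\mapsto\sum_\alpha c_\alpha\log|K_\alpha|$. It is
an \emph{integer form} if all $c_\alpha$ are integers. It is \emph{balanced} if
it is unchanged when a row and the corresponding column of $K$ are multiplied
by a positive number. For balanced forms we may assume that $K$ has unit
diagonal.

Let $I(\alpha;\beta|\gamma)$ be the logarithm of the ratio in \eqref{eq:kot},
where $\gamma$ is omitted if empty. We call it a \emph{Koteljanskii form}. It
is balanced, and it is twice a conditional mutual information. In particular,
it is nonnegative and obeys the chain rule, so that
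\begin{align}\label{eq:dp}
I(\alpha;\beta)\le I(\alpha;\beta\gamma)
= I(\alpha;\gamma)+I(\alpha;\beta|\gamma).
\end{align}

\begin{definition}[Multiplicative inequalities]
For $S\subseteq(0,\infty)^k$, let
\[
\M(S)=\Big\{\theta\in\R^k:\ \prod_{j=1}^k s_j^{\theta_j}\ge1
\text{ for all }s\in S\Big\}.
\]
A set is \emph{$\Q$-semialgebraic} if it is defined by a finite Boolean
combination of polynomial inequalities with rational coefficients.
\end{definition}

The cone $\M(S)$ is dual to $\con(\log S)$. It is pointed exactly when no
nontrivial identity $\prod_j s_j^{\theta_j}=1$ holds on $S$. For example, $S$
may consist of the block principal minors of positive definite matrices with
prescribed block sizes, or of the minors of totally positive matrices of a
prescribed size.

\begin{thm}[Universality]\label{thm:universal}
For a pointed closed convex cone $\C\subseteq\R^k$, the following are
equivalent.
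\begin{enumerate}
\item $\C=\M(S)$ for some $\Q$-semialgebraic set $S\subseteq(0,\infty)^k$.
\item $\C=\{\theta\in\R^k:\Lambda\theta\in\A_n\}$ for some $n$ and some integer
matrix $\Lambda$.
\end{enumerate}
\end{thm}

Since $\C$ is pointed, $\Lambda$ is injective and identifies $\C$ with the
intersection of $\A_n$ and a rational subspace. The equality is exact and
holds for all real $\theta$. The set $S$ need not be closed or bounded. We
prove the theorem in Section~\ref{sec:sections}, after some supporting results.

\begin{remark}
For Shannon entropy, the validity of linear inequalities was recently shown to
be undecidable \cite{Undec}, and linear images of the entropy cones are studied
in \cite{Images}. Scalar Gaussian variables behave differently: for integer
exponents, \eqref{eq:det} is decidable by Tarski's theorem.
\end{remark}

\section{A configuration and a penalty}\label{sec:penalty}

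The inner bound in \cite{CGY} is obtained by adding a small amount of noise to
a linearly dependent family of vectors. Here we go in the opposite direction,
and use Koteljanskii forms to force a matrix towards such a family.

\begin{definition}[Configuration]\label{df:config}
A \emph{configuration} consists of
\begin{enumerate}
\item a finite set $V$ of points;
\item a family $\B$ of subsets of $V$ of size two or three, containing every
pair that lies in one of its triples;
\item a family $\Inc$ of \emph{incidences} $(i,\beta)$, where $\beta\in\B$ is a
pair and $i\in V\setminus\beta$.
\end{enumerate}
We require that, for at least one incidence $(i,\beta)$, all three pairs in
$i\beta$ belong to $\B$. A \emph{realisation} is a family of unit vectors
$(v_i)_{i\in V}$ in a Euclidean space such that $(v_j)_{j\in\beta}$ is linearly
independent for every $\beta\in\B$, and $v_i$ lies in its span for every
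$(i,\beta)\in\Inc$.
\end{definition}

An \emph{elementary system} is a finite list of equations $x+y=z$ and $xy=z$ in
real variables. One variable is named $1$ and must take the value $1$. Some
other variables $x_1,\ldots,x_k$ may be marked as outputs.

Every $\Q$-semialgebraic subset of $\R^k$ is the set of output values of the
solutions of an elementary system. To see this, remove negations, and replace
$p>0$ by $py^2=1$ and $p\ge0$ by $p=y^2$, with a new variable $y$ each time.
Express disjunctions by products and conjunctions by sums of squares, and
introduce a variable for the result of each arithmetic operation. This
conversion takes polynomial time.

The next lemma is the classical von Staudt construction, in a version that
needs no general position assumption.

\begin{lemma}[Encoding of equations]\label{lemma:staudt}
From an elementary system one can construct, in polynomial time, a
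configuration and balanced integer forms $R_1,\ldots,R_k$ with the following
properties.
\begin{enumerate}
\item Each $R_j$ is a signed sum of four terms $\log|K_\beta|$, where each
$\beta$ is a pair in $\B$.
\item The configuration has a realisation if and only if the system has a
solution with all outputs nonzero. The values of $(R_1,\ldots,R_k)$ on the Gram
matrices of realisations are exactly the vectors
$(\log x_1^2,\ldots,\log x_k^2)$ given by such solutions.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Add the equations $1\cdot x=x$ and $x\cdot1=x$ for every variable $x$. Take
three points $O,A,B$, three points $p_x,m_x,q_x$ for every variable, and a
point $t_E$ for every addition $E$. The incidences are
\begin{align*}
&(p_x,OA),\ (m_x,AB),\ (q_x,OB) &&\text{for every variable }x,\\
&(q_z,p_xm_y) &&\text{for every equation }xy=z,\\
&(t_E,p_xB),\ (t_E,q_yA),\ (t_E,p_zm_1)
&&\text{for every equation }E:\ x+y=z.
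\end{align*}
The family $\B$ consists of the triple $OAB$, the pairs named in these
incidences, the pairs $p_xA$, $m_xB$, $q_xB$ for all $x$, and the pairs $p_1O$,
$m_1A$, $p_{x_1}O,\ldots,p_{x_k}O$. The incidence $(p_1,OA)$ meets the
requirement in Definition~\ref{df:config}. Put
\[
R_j=\log\frac{|K_{p_{x_j}O}|\,|K_{p_1A}|}{|K_{p_{x_j}A}|\,|K_{p_1O}|}.
\]

Rescaling vectors affects neither the linear conditions nor the forms $R_j$.
We may therefore ignore lengths, and we name each vector after its point. Given
a solution with nonzero outputs, choose independent $O,A,B$ and set
\begin{align}\label{eq:coords}
p_x=O+xA,\qquad m_x=A-xB,\qquad q_x=O+xB,\qquad t_E=O+xA+yB .
\end{align}
For vectors of this shape, $q_z$ lies in the span of $p_x,m_y$ if and only if
$xy=z$, and $t_E$ lies in the span of $p_z,m_1$ if and only if $x+y=z$. Thus
\eqref{eq:coords} is a realisation, and $R_j=\log x_j^2$ on it.

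Conversely, in any realisation we can rescale so that $p_x=O+\xi_xA$,
$m_x=A-\eta_xB$ and $q_x=O+\zeta_xB$. As $\xi_1\eta_1\ne0$, we can also rescale
$A$ and $B$ so that $\xi_1=\eta_1=1$. The incidences for $1\cdot x=x$ and
$x\cdot1=x$ then give $\xi_x=\eta_x=\zeta_x$, and we assign this value to $x$.
The first two incidences for $t_E$ determine it up to a scalar. Hence the
realisation has the form \eqref{eq:coords}, the values solve the system, and
the outputs are nonzero.
\end{IEEEproof}

The penalty will be assembled from three inequalities. The first moves
dependence from one pair of indices to another. The second turns moderate
dependence into strong dependence, and is a quantitative version of the
intersection property of conditional independence. The third doubles the amount
of dependence.

\begin{lemma}[Transfer, intersection and doubling]\label{lemma:three}
For distinct indices, define
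\begin{align*}
T(s,a;u,w)&=I(s;a|cu)+I(s;c)+I(u;sc|w),\\
J(a,a')&=I(b;a|a')+I(a;a'|b),\\
\Delta(a,a')&=I(b;a|w)+I(b;a|cu)+I(b;c)+I(u;c|bw)+I(u;w)+I(b;uw|a').
\end{align*}
Then every positive definite matrix satisfies
\begin{align}
I(s;a)&\le I(u;w)+T(s,a;u,w),\label{eq:T}\\
I(b;a)&\le I(b;a')+J(a,a'),\label{eq:J1}\\
\big(1-e^{-I(b;a)}\big)e^{-I(b;a')}&\le2J(a,a'),\label{eq:J2}\\
2I(b;a)&\le I(b;a')+\Delta(a,a').\label{eq:D}
\end{align}
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:dp} and the chain rule,
\[
I(s;a)\le I(s;c)+I(s;u|c)+I(s;a|cu),\qquad
I(s;u|c)\le I(u;sc)\le I(u;w)+I(u;sc|w).
\]
This proves \eqref{eq:T}. Inequality \eqref{eq:J1} is immediate from
\eqref{eq:dp}.

For \eqref{eq:J2}, assume a unit diagonal, and let $x,y,z$ be the entries in
positions $(a,b)$, $(a,a')$, $(b,a')$. Then
\[
I(b;a|a')=-\log\Big(1-\frac{(x-yz)^2}{(1-y^2)(1-z^2)}\Big)
\ge\frac{(x-yz)^2}{1-z^2},
\]
and similarly $I(a;a'|b)\ge(y-xz)^2/(1-z^2)$. From the identity
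$x(1-z^2)=(x-yz)+z(y-xz)$ we obtain $x^2(1-z^2)\le2J(a,a')$, which is
\eqref{eq:J2}.

Finally, \eqref{eq:D} is the sum of the following four inequalities:
\begin{align*}
I(b;a')+I(b;uw|a')&\ge I(b;uw)=I(b;w)+I(b;u|w),\\
I(b;w)+I(b;a|w)&\ge I(b;a),\\
I(b;u|w)+I(u;w)+I(u;c|bw)&=I(u;bcw)\ge I(b;u|c),\\
I(b;u|c)+I(b;c)+I(b;a|cu)&=I(b;acu)\ge I(b;a).
\end{align*}
\end{IEEEproof}

Now fix a configuration and an integer $r\ge1$. Enlarge $V$ by indices
$b,a_0,\ldots,a_{r+1}$ and by two indices $i',i''$ for each $i\in V$. Define
the \emph{penalty} $P=P_1+P_2+P_3+P_4$, where
\begin{align*}
P_1&=\sum_{\beta\in\B}\sum_{i\in\beta}I(i;\beta\setminus i\,|\,i')
+\sum_{i\in V}T(i,i';b,a_0),\\
P_2&=J(a_0,a_1),\\
P_3&=\sum_{j=1}^r\Delta(a_j,a_{j+1}),\\
P_4&=\sum_{i\in V}T(b,a_{r+1};i,i'')+\sum_{(i,\beta)\in\Inc}I(i;i''|\beta).
\end{align*}
Each occurrence of $T$ has its own new index $c$, and each occurrence of
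$\Delta$ has its own new indices $c,u,w$. The resulting ground set has
$O(|V|+r)$ elements, and $P$ is a sum of Koteljanskii forms with at most four
indices each. We also put
\[
D=\max\{I(i;\beta\setminus i):\ \beta\in\B,\ i\in\beta\}.
\]

\begin{proposition}[Properties of the penalty]\label{prop:penalty}
For every configuration and every $r\ge1$, the following hold.
\begin{enumerate}
\item For every realisation, there is a sequence of positive definite matrices
$K$ on the enlarged ground set such that $P\to0$ and $K_V$ tends to the Gram
matrix of the realisation.
\item If $K$ is positive definite with unit diagonal and $D>10P$, then there is
a number $\lambda$ with $0<\lambda\le\min\{1/2,\,50P\}$ such that
\begin{align}\label{eq:gap}
|K_\beta|\ge\lambda^4\quad\text{for all }\beta\in\B,\qquad
|K_{i\beta}|\le\lambda^{2^r}\quad\text{for all }(i,\beta)\in\Inc .
\end{align}
\end{enumerate}
\end{proposition}

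\begin{IEEEproof}
\emph{Part 1.} We extend the realisation by a vector for each new index. Let
$\sigma(i|\gamma)$ be the squared distance from $v_i$ to the span of the
vectors indexed by $\gamma$. Whenever the vectors involved are linearly
independent, their Gram matrix satisfies
\[
I(i;\beta|\gamma)=\log\frac{\sigma(i|\gamma)}{\sigma(i|\beta\gamma)} .
\]
Suppose that the vectors indexed by $i\beta$ are fixed and independent. Let
$v_j=v_i+t\xi$, where $\xi$ is a unit vector orthogonal to all of them. Then
$\sigma(i|\beta j)^{-1}=\sigma(i|\beta)^{-1}+t^{-2}$, and the same holds with
$\beta$ replaced by the empty set. Therefore
\begin{align}\label{eq:copy}
I(i;\beta|j)\to0\qquad\text{as }t\to0 .
\end{align}

Call a unit vector \emph{fresh} if it is orthogonal to everything chosen before
it. Below, each occurrence of $\xi$ or $\xi'$ is fresh. A \emph{close copy} of
$v$ is a vector $v+t\xi$, with $t>0$ as small as required given all earlier
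choices. We make each of the finitely many terms of $P$ smaller than a
prescribed positive number, as follows.

Consider first a form $T(s,a;u,w)$. Suppose that $v_s,v_a$ are independent and
that $v_u$ is a unit vector orthogonal to both. Put
\begin{align}\label{eq:vc}
v_c=v_u+t(v_s+t\xi).
\end{align}
Then $I(s;c)\to0$ as $t\to0$. The span of $v_c,v_u$ is that of $v_s+t\xi,v_u$,
and $v_u$ is orthogonal to $v_s,v_a,\xi$. So $I(s;a|cu)\to0$ by
\eqref{eq:copy}. Fix a small $t$. The remaining term $I(u;sc|w)$ is small when
$v_w$ is a close copy of $v_u$, again by \eqref{eq:copy}.

For $P_1$, let $v_{i'}$ be a close copy of $v_i$ for each $i\in V$. The first
sum is small by \eqref{eq:copy}. Let $v_b$ be fresh, and use \eqref{eq:vc} for
each form $T$ in the second sum. Then choose one close copy $v_{a_0}$ of $v_b$
that serves all these forms.

For $P_2$, let $v_{a_1}$ be a close copy of $v_b$. The first term of $J$ is
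small by \eqref{eq:copy}, and the second is zero.

For $P_3$, treat the forms $\Delta(a,a')=\Delta(a_j,a_{j+1})$ in order. Let
$v_u$ be fresh, and put
\[
v_c=v_u+t(v_b+t\xi),\qquad v_w=v_b+t'(v_u+t'\xi').
\]
As above, $I(b;c)$ and $I(b;a|cu)$ are small for a suitable fixed $t$. Now let
$t'\to0$. Then $I(u;w)\to0$, and $I(b;a|w)\to0$ by \eqref{eq:copy}. After
projecting away from $v_b$, the vectors $v_c$ and $v_w$ become multiples of
$v_u+t^2\xi$ and $v_u+t'\xi'$. Hence $I(u;c|bw)\to0$ by \eqref{eq:copy}. Fix a
small $t'$, and let $v_{a'}$ be a close copy of $v_b$. This makes $I(b;uw|a')$
small.

For $P_4$, note that each $v_i$ with $i\in V$ is orthogonal to $v_b$ and
$v_{a_{r+1}}$. The forms $T$ are therefore made small by \eqref{eq:vc} and by
close copies $v_{i''}$ of $v_i$.

Every new vector has a fresh component. Thus the new vectors are independent
modulo the span of the realisation, and every term treated so far involves
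independent vectors. Let $K(0)$ be the Gram matrix of all the vectors. Obtain
$K(\zeta)$ from it by adding $\zeta>0$ to the diagonal entries indexed by $V$.
Then $K(\zeta)$ is positive definite, and the terms treated so far are
continuous at $\zeta=0$.

It remains to consider $I(i;i''|\beta)$ for $(i,\beta)\in\Inc$. Write
$v_i=\sum_{j\in\beta}\kappa_jv_j$. For $\gamma=\beta$ and for
$\gamma=\beta i''$, the number $|K(\zeta)_{i\gamma}|/|K(\zeta)_\gamma|$ is the
minimum of $z^\top K(\zeta)z$ over all $z$ supported on $i\gamma$ with $z_i=1$.
At $\zeta=0$ the block $K(0)_\gamma$ is positive definite and the minimum is
zero. In both cases the unique minimiser has $z_j=-\kappa_j$ for $j\in\beta$
and $z_{i''}=0$. Differentiating in $\zeta$ shows that both minima are
$\zeta(1+\sum_j\kappa_j^2)+O(\zeta^2)$. Hence $I(i;i''|\beta)\to0$ as
$\zeta\to0$, and Part 1 follows.

\emph{Part 2.} Write $L_j=I(b;a_j)$. By \eqref{eq:dp} and
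Lemma~\ref{lemma:three},
\[
L_0\ge D-P_1,\qquad L_1\ge L_0-P_2,\qquad (1-e^{-L_0})e^{-L_1}\le2P_2,
\]
and, for every $(i,\beta)\in\Inc$,
\[
I(i;\beta)\ge L_{r+1}-P_4\ge2^r(L_1-P_3-P_4).
\]
Put $\lambda=\exp(P_3+P_4-L_1)$. Then
$|K_{i\beta}|=|K_\beta|e^{-I(i;\beta)}\le\lambda^{2^r}$. Since $D>10P$, we also
have
\begin{align}\label{eq:lambda}
\lambda\le e^{-0.9D},\qquad \lambda\,(1-e^{-0.9D})\le2Pe^{P}.
\end{align}
For a pair in $\B$ we have $-\log|K_{ij}|=I(i;j)\le D$. For a triple in $\B$ we
have $-\log|K_{ijl}|=I(j;l)+I(i;jl)\le2D$. Thus
$|K_\beta|\ge e^{-2D}\ge\lambda^4$ for all $\beta\in\B$, which proves
\eqref{eq:gap}.

To bound $\lambda$, let $m=\min\{D,1\}$. By concavity, $1-e^{-0.9D}\ge m/2$. If
$P\le1/10$, the second inequality in \eqref{eq:lambda} gives $\lambda\le5P/m$.
If $P>1/10$, then $D>1$ and $\lambda\le e^{-0.9}<1/2<5P/m$. So
$\lambda\le5P/m$ in both cases. It follows that $\lambda\le1/2$: use this bound
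if $D<1$, and use $\lambda\le e^{-0.9}$ otherwise.

Finally, take an incidence $(i,\beta)$ whose three pairs belong to $\B$. The
off-diagonal entries $x,y,z$ of $K_{i\beta}$ have squares at most $D$. Hence
\[
\tfrac12\ge|K_{i\beta}|=1-x^2-y^2-z^2+2xyz\ge1-5D .
\]
Therefore $m\ge1/10$ and $\lambda\le50P$.
\end{IEEEproof}

\section{Sections of the cone}\label{sec:sections}

In Proposition~\ref{prop:penalty}, the constants $10$ and $50$ do not depend on
$r$, while the exponent $2^r$ can be as large as we wish. This lets us absorb
the exponent in the {\L}ojasiewicz inequality and obtain an error that is
linear in $P$.

\begin{thm}[Exact penalty]\label{thm:exact}
Let $S\subseteq(0,\infty)^k$ be $\Q$-semialgebraic. For some $n$, there are
balanced integer forms $R=(R_1,\ldots,R_k)$ and a sum $P$ of Koteljanskii forms
on $n\times n$ matrices such that the following hold.
\begin{enumerate}
\item For every positive definite $K$, there is $s\in S\cup\{(1,\ldots,1)\}$
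with
\[
\|R(K)-\log s\|_\infty\le400\,P(K).
\]
\item For every $s\in S$, there is a sequence of positive definite matrices
along which $P\to0$ and $R\to\log s$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Choose an elementary system whose set of output values is
$\{(\sqrt{s_1},\ldots,\sqrt{s_k}):s\in S\}$. Take the configuration and the
forms $R_j$ from Lemma~\ref{lemma:staudt}. The values of $R$ on realisations
then form the set $\log S$. Part 2 holds for every $r$ by
Proposition~\ref{prop:penalty}, because the minors occurring in $R$ are nonzero
on realisations.

Let $\mathcal E$ be the compact set of positive semidefinite matrices on $V$
with unit diagonal. For $G\in\mathcal E$, put
\begin{align}\label{eq:f}
f(G)=\sum_{(i,\beta)\in\Inc}|G_{i\beta}| .
\end{align}
The zero set $Z$ of $f$ in $\mathcal E$ is compact, and it contains the
all-ones matrix. By the {\L}ojasiewicz inequality \cite[Cor.~2.6.7]{BCR}, there
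are $C,\nu>0$ such that $\operatorname{dist}(G,Z)^\nu\le Cf(G)$ on
$\mathcal E$. Minors are Lipschitz on $\mathcal E$. Hence there is $C'$ with
the following property: for every $G\in\mathcal E$, some $G^*\in Z$ has all
principal minors within $C'f(G)^{1/\nu}$ of those of $G$. These constants
depend only on the configuration. Choose $r$ so large that
\[
C'\big(|\Inc|\,\lambda^{2^r}\big)^{1/\nu}\le\lambda^5
\qquad\text{for all }0<\lambda\le1/2 ,
\]
and let $P$ be the corresponding penalty.

Let $K$ be positive definite. We may assume that it has unit diagonal. If
$D\le10P$, then $|R_j|\le4D\le40P$ for all $j$, and we take $s=(1,\ldots,1)$.

Otherwise, let $\lambda$ be as in Proposition~\ref{prop:penalty}, and choose
$G^*$ for $G=K_V$. By \eqref{eq:gap},
\[
1-\lambda\le|G^*_\beta|/|K_\beta|\le1+\lambda\qquad\text{for all }\beta\in\B .
\]
In particular, these minors of $G^*$ are positive. As $f(G^*)=0$, the matrix
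$G^*$ is the Gram matrix of a realisation, and so $R(G^*)=\log s$ for some
$s\in S$. The logarithm of each of the above ratios has absolute value at most
$2\lambda\le100P$. Each $R_j$ has four terms, and Part 1 follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:universal}]
Suppose that 2) holds. The set $S=\{\exp(\Lambda^\top g):g\in\Psi_n\}$ is the
image of the positive definite matrices under a rational map with rational
coefficients. It is $\Q$-semialgebraic by the Tarski--Seidenberg theorem, and
$\C=\M(S)$.

Suppose that 1) holds. Since $\C$ is pointed, its dual $\C^*=\con(\log S)$ has
nonempty interior. So there is an integer vector $\omega$ with
$\omega+[-400,400]^k\subseteq\C^*$. With $R$ and $P$ from
Theorem~\ref{thm:exact}, define
\[
\pi(K)=R(K)+P(K)\,\omega .
\]
Let the $j$th column of $\Lambda$ be the coefficient vector of the integer form
$\pi_j$. Then $\Lambda\theta\in\A_n$ means that
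$\langle\theta,\pi(K)\rangle\ge0$ for all $K$.

By Part 1 of Theorem~\ref{thm:exact}, $\pi(K)=\log s+P(K)(\omega+z)$ with
$\log s\in\C^*$ and $\|z\|_\infty\le400$. Thus $\pi(K)\in\C^*$ for all $K$, and
$\theta\in\C$ implies $\Lambda\theta\in\A_n$. By Part 2, every point of
$\log S$ is a limit of values of $\pi$. Thus $\Lambda\theta\in\A_n$ implies
$\theta\in\M(S)=\C$.
\end{IEEEproof}

\begin{cor}[Semialgebraic cones]
Every pointed closed convex cone that is $\Q$-semialgebraic is linearly
isomorphic to a rational linear section of some $\A_n$.
\end{cor}

\begin{IEEEproof}
The dual $\C^*$ of such a cone $\C\subseteq\R^k$ is $\Q$-semialgebraic and has
nonempty interior. Let
\[
S=\big\{\mathbf 1+v:\ \|v\|_\infty\le1/2,\ \
v+\|v\|_\infty^2[-1,1]^k\subseteq\C^*\big\}.
\]
This set is $\Q$-semialgebraic. Since $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$,
we have $\log S\subseteq\C^*$. If $v$ is interior to $\C^*$, then
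$\mathbf 1+tv\in S$ for all small $t>0$, and $t^{-1}\log(\mathbf 1+tv)\to v$.
Hence $\con(\log S)=\C^*$, so $\C=\M(S)$ and Theorem~\ref{thm:universal}
applies.
\end{IEEEproof}

For instance, every cone of positive semidefinite matrices and every cone of
copositive matrices occurs as a section. We can also say which numbers can play
the role of $16/27$ in \eqref{eq:ing}.

\begin{cor}[Best constants]
As $n$ and the integer exponents $c_\alpha$ vary, the values of
$\inf_K\prod_\alpha|K_\alpha|^{c_\alpha}$ are exactly the real algebraic
numbers in $[0,1]$.
\end{cor}

\begin{IEEEproof}
Each infimum is algebraic by the Tarski--Seidenberg theorem, and the identity
matrix shows that it is at most $1$. The infimum of $|K_1|$ is $0$. For an
algebraic $\kappa\in(0,1]$, apply Theorem~\ref{thm:exact} to $S=\{\kappa\}$.
The integer form $R_1+400P$ is at least $\log\kappa$ by Part 1, and it
approaches $\log\kappa$ by Part 2.
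\end{IEEEproof}

\section{Deciding an inequality}

The class $\forall\R$ consists of the problems that reduce in polynomial time
to deciding universal sentences over the real field. It contains coNP; see
\cite{SS} for background. By the conversion described before
Lemma~\ref{lemma:staudt}, unsolvability of an elementary system is
$\forall\R$-complete.

In this section, an inequality \eqref{eq:det} is given as a list of sets
$\alpha$ with integer exponents $c_\alpha$ in binary. Let $\kappa(c)$ be the
infimum of its left side. The inequality is valid when $\kappa(c)=1$, and it is
valid up to a constant when $\kappa(c)>0$. These are the absolutely bounded and
the bounded ratios of \cite{HJ}.

\begin{thm}[Complexity]\label{thm:complexity}
Deciding whether $\kappa(c)=1$ and deciding whether $\kappa(c)>0$ are both
$\forall\R$-complete. They remain $\forall\R$-hard when all minors have order
at most four, the exponents are written in unary, and it is promised that
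$\kappa(c)\in\{0,1\}$.
\end{thm}

We need the {\L}ojasiewicz inequality with explicit bounds.

\begin{proposition}[Solern\'o \cite{Solerno}; see also \cite{BM}]\label{prop:loj}
Let $E\subseteq\R^m$ be a compact set defined by polynomial equations. Let
$f,g$ be polynomials such that $g$ vanishes at every zero of $f$ in $E$.
Suppose that all these polynomials have integer coefficients of at most $\tau$
bits, and that their degrees sum to at most $d$, where $d\ge2$. Then
$|g|^\nu\le C|f|$ on $E$ for some $\nu\le d^{O(m)}$ and some
$C\le2^{\tau d^{O(m^2)}}$.
\end{proposition}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:complexity}]
We begin with membership in $\forall\R$. Discard unused indices, and write
$K=LL^\top$ with $L$ invertible. Move the factors with negative exponents to
the right side of \eqref{eq:det}. Both sides are computed by division-free
circuits of polynomial size, using \cite{Berkowitz} for determinants and
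repeated squaring for powers. With one variable for each gate, validity becomes
a universal sentence of polynomial size.

In the same way, the half-line $\{t:t>\kappa(c)\}$ is defined by an existential
formula of polynomial size and bounded degree. By quantifier elimination with
coefficient bounds \cite[Thm.~14.16]{BPR}, its endpoint is a root of a nonzero
integer polynomial whose coefficients have at most exponentially many bits.
Hence either $\kappa(c)=0$ or $\kappa(c)\ge2^{-2^p}$, where $p$ is a fixed
polynomial in the input length. This threshold is obtained from $1/2$ by $p$
squarings, so $\kappa(c)>0$ is also expressed by a universal sentence of
polynomial size. This way of removing a small constant is standard \cite{BC}.

For hardness, take an elementary system without outputs and its configuration
from Lemma~\ref{lemma:staudt}. For a value of $r$ to be specified, consider the
determinant inequality
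\begin{align}\label{eq:hard}
10P-I(O;A)\ge0 .
\end{align}

Suppose that the system is solvable. In \eqref{eq:coords} the basis $O,A,B$ is
arbitrary, so there are realisations on which $I(O;A)$ is arbitrarily large. By
Part 1 of Proposition~\ref{prop:penalty}, the left side of \eqref{eq:hard} is
unbounded below. Thus $\kappa(c)=0$, whatever the value of $r$.

Suppose that the system is unsolvable. Let $E$ be the set of all families of
$|V|$ unit vectors in $\R^{|V|}$, and let $G$ denote their Gram matrix. Take
$f$ from \eqref{eq:f} and put $g=\prod_{\beta\in\B}|G_\beta|$. As there is no
realisation, $f=0$ implies $g=0$. The number of variables, the degrees and the
coefficient lengths are polynomial in the length of the system. Also,
$0\le g\le1$ on $E$, so the exponent in Proposition~\ref{prop:loj} may be
increased. We obtain
\[
g^\nu\le2^\nu f\quad\text{on }E,\qquad \nu=2^q,
\]
where $q$ is a fixed polynomial in the length of the system.

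In the reduction, let $r$ be the least integer with
$2^r>4|\B|\nu+\nu+|\Inc|$. If some $K$ with unit diagonal had $D>10P$, then
\eqref{eq:gap} and $\lambda\le1/2$ would give
\[
\lambda^{4|\B|\nu}\le2^\nu|\Inc|\,\lambda^{2^r}\le\lambda^{2^r-\nu-|\Inc|},
\]
contrary to the choice of $r$. Hence $I(O;A)\le D\le10P$ for all $K$, and
$\kappa(c)=1$.

The integer $r$ is polynomially bounded. So \eqref{eq:hard} can be written down
in polynomial time, even with unary exponents, and all its minors have order at
most four.
\end{IEEEproof}

\begin{remark}
Suppose that some sound proof system, whose proofs can be checked in polynomial
time, had a polynomial-length proof of every valid determinant inequality with
integer exponents. Theorem~\ref{thm:complexity} would then give
$\forall\R\subseteq\mathrm{NP}$, and in particular $\mathrm{NP}=\mathrm{coNP}$.
\end{remark}

\section{The cone for four variables}

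The constructions above use large ground sets. We now show that the cone
already has no semialgebraic description when $n=4$.

\begin{thm}[Four variables]\label{thm:four}
The cones $\A_n$ and $\con(\Psi_n)$ are semialgebraic over $\R$ if and only if
$n\le3$. For every $n\ge4$, the structures $(\R,+,\cdot,<,\A_n)$ and
$(\R,+,\cdot,<,\exp)$ define the same sets without parameters.
\end{thm}

Consequently, the first-order theory of $(\R,+,\cdot,<,\A_4)$ is decidable if
and only if that of the real exponential field is. The latter question is
Tarski's exponential function problem, which has a positive answer under
Schanuel's conjecture \cite{MW}.

We will find a growth rate on the boundary of $\A_4$ that no semialgebraic
function can have. A strategy of this kind was proposed for Shannon entropy in
\cite{GMM}. Consider the balanced forms
\begin{align*}
F&=I(1;3|2)+I(2;3|1)+I(1;4|2)+I(2;4|1),\\
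G&=I(1;2)+I(3;4|12),\\
H&=\log\frac{|K_{12}|^3|K_{34}|}{|K_1||K_2||K_{123}||K_{124}|}.
\end{align*}
The form $F-H$ is the logarithm of the ratio in \eqref{eq:ing}. For
$\epsilon\ge0$, define
\begin{align}\label{eq:mu}
\mu(\epsilon)=\inf\{t:\ tF+\epsilon G\ge H
\text{ for all positive definite }K\}.
\end{align}
The case $\epsilon=0$ is the family solved by Boege and Bouthat \cite{BB},
whose result shows that $\mu(0)\approx1.598$ is transcendental. We do not need
this value. Our concern is the behaviour of $\mu$ near zero.

After rescaling rows and columns, we may assume that $K_{12}$ has unit diagonal
and off-diagonal entry $x$, and that its Schur complement in $K$ has unit
diagonal and off-diagonal entry $-y$. Write the lower left block of $K$ as
$(1-x^2)^{-1/2}\,UK_{12}$, where
$U=\big(\begin{smallmatrix}u_1&u_2\\u_3&u_4\end{smallmatrix}\big)$. Every
$(x,y,U)\in(-1,1)^2\times\R^4$ occurs, and
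\[
K_{34}=\begin{pmatrix}1&-y\\-y&1\end{pmatrix}+\frac{UK_{12}U^\top}{1-x^2}.
\]
It follows that
\[
F=\sum_{j=1}^4\log(1+u_j^2),\qquad G=-\log\big((1-x^2)(1-y^2)\big),\qquad
H=\log Q,
\]
where $Q=(1-x^2)|K_{34}|$ is the polynomial
\begin{align}\label{eq:Q}
Q=\delta^2+W+2ax+2by+2dxy+(1-x^2)(1-y^2).
\end{align}
Here $W=\sum_ju_j^2$ and
\[
\delta=u_1u_4-u_2u_3,\quad a=u_1u_2+u_3u_4,\quad b=u_1u_3+u_2u_4,\quad
d=u_1u_4+u_2u_3 .
\]
We also write $W_2=\sum_{i<j}u_i^2u_j^2$. Note that $|a|,|b|,|d|\le W/2$ and
$\delta^2\le2W_2$.

\begin{lemma}[Interior critical points]\label{lemma:critical}
If $(x,y)\in(-1,1)^2$ and $\partial Q/\partial x=\partial Q/\partial y=0$, then
$H\le\frac32F$.
\end{lemma}

\begin{IEEEproof}
The two equations are $a+dy=x(1-y^2)$ and $b+dx=y(1-x^2)$. Multiply them by $x$
and $y$ respectively, add, and substitute in \eqref{eq:Q}. This gives
\[
Q=1+W+\delta^2+ax+by-x^2y^2 .
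\]
Let $m=\max\{|a|,|b|\}$. Since $|x|+|y|\le1+|xy|$,
\[
ax+by-x^2y^2\le m+m|xy|-x^2y^2\le W/2+m^2/4 .
\]
Apply $(p\pm q)^2\le2(p^2+q^2)$ to $\delta$, $a$ and $b$. They involve disjoint
sets of products $u_iu_j$, so $\delta^2+m^2/4\le2W_2$. Therefore
\[
Q\le1+\tfrac32W+2W_2\le\prod_j\big(1+\tfrac32u_j^2\big)
\le\prod_j(1+u_j^2)^{3/2}.
\]
\end{IEEEproof}

\begin{proposition}[Behaviour near zero]\label{prop:log}
The function $\mu$ is finite. The quotient
$\phi(\epsilon)=(\mu(0)-\mu(\epsilon))/\epsilon$ tends to infinity as
$\epsilon\downarrow0$, and $\phi(\epsilon)=O(\log(1/\epsilon))$.
\end{proposition}

\begin{IEEEproof}
If $U=0$, then $F=0$ and $H=-G$, so the inequality in \eqref{eq:mu} holds for
every $t$. Hence
\begin{align}\label{eq:sup}
\mu(\epsilon)=\sup\{\rho-\epsilon G/F:\ (x,y)\in(-1,1)^2,\ U\ne0\},
\qquad\text{where }\rho=(\log Q)/F .
\end{align}
The function $\rho$ extends continuously, with values in $[-\infty,\infty)$, to
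$[-1,1]^2\times(\R^4\setminus\{0\})$. At $x=y=1$ and $u_1=\cdots=u_4=1/2$, we
have $Q=4>(5/4)^6=e^{3F/2}$. Thus $\mu(0)>3/2$.

On the closed square, $Q\le1+4W+2W_2\le4e^F$. So $\rho\le3/2$ for all large
$U$. For fixed $U$, the maximum of $Q$ over the square is attained at an
interior critical point or on the boundary. On the boundary, $Q\le4W+2W_2$,
which is less than $1$ for small $U$. With Lemma~\ref{lemma:critical}, this
gives $\rho\le3/2$ for all small $U\ne0$ as well.

It follows that $\{\rho\ge\rho_0\}$ is compact for every $\rho_0>3/2$. Hence
$\rho$ attains its maximum $\mu(0)$, and $\mu$ is finite. By
Lemma~\ref{lemma:critical}, every maximiser has $(x,y)$ on the boundary of the
square.

Suppose that $\phi(\epsilon_l)\le C$ along a sequence $\epsilon_l\downarrow0$.
By \eqref{eq:sup}, there are points with
\[
\rho-\epsilon_lG/F\ge\mu(0)-(C+1)\epsilon_l .
\]
At these points $G/F\le C+1$ and $\rho\to\mu(0)$. A subsequence converges to a
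maximiser, and $F$ is bounded along it. Then $G$ is bounded too, so the limit
has $(x,y)$ in the open square. This is a contradiction, and so
$\phi(\epsilon)\to\infty$.

For the upper bound, fix a maximiser $(x,y,U)$ and replace $(x,y)$ by
$(1-\epsilon)(x,y)$. This leaves $F$ unchanged, changes $\rho$ by
$O(\epsilon)$, and gives $G\le2\log(1/\epsilon)$. By \eqref{eq:sup},
$\mu(0)-\mu(\epsilon)=O(\epsilon\log(1/\epsilon))$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:four}]
The two cones are dual, so each is definable from the other over the real
field. For $n\le3$ they are polyhedral \cite{CGY}.

Let $n\ge4$. Every positive definite $4\times4$ matrix is a leading block of a
positive definite $n\times n$ matrix. Hence $\mu$ and $\phi$ are definable in
$\mathfrak R=(\R,+,\cdot,<,\A_n)$. By Proposition~\ref{prop:log}, there are
$C,\epsilon_0>0$ with $\phi(\epsilon)\le C\log(1/\epsilon)$ on
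$(0,\epsilon_0]$. The function
\[
\psi(t)=1/\sup\{\epsilon\in(0,\epsilon_0]:\phi(\epsilon)\ge t\}
\]
is definable in $\mathfrak R$. It is finite for all $t$ because
$\phi(\epsilon)\to\infty$, and it satisfies $\psi(t)\ge e^{t/C}$. Semialgebraic
functions grow at most polynomially \cite[Prop.~2.6.1]{BCR}. Thus $\A_n$ is not
semialgebraic over $\R$.

Taking logarithms in \eqref{eq:det} defines $\A_n$ without parameters in
$(\R,+,\cdot,<,\exp)$. That structure is o-minimal by Wilkie's theorem
\cite{Wilkie}, meaning that every definable subset of $\R$ is a finite union of
points and intervals. So $\mathfrak R$ is o-minimal too. Miller's theorem
\cite{Miller} states that, in an o-minimal expansion of the real field, either
every definable function of one variable is eventually bounded by a polynomial,
or $\exp$ is definable without parameters. The function $\psi$ excludes the
first alternative, and the theorem follows.
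\end{IEEEproof}

\section{Conclusion}

We have characterised the rational linear sections of the cones of determinant
inequalities. They are precisely the pointed cones of multiplicative
inequalities on $\Q$-semialgebraic subsets of a positive orthant. The proof
uses an exact penalty made of Koteljanskii ratios, and the same penalty shows
that deciding a determinant inequality with integer exponents is
$\forall\R$-complete. For a fixed size, the change occurs between $n=3$, where
the cone is polyhedral, and $n=4$, where it defines the exponential function.

These results limit the form that a description of all determinant inequalities
can take, but they do not provide an explicit list of the extreme rays of
$\A_4$. We also do not know whether the hardness persists when only minors of
order at most three are allowed.

\begin{thebibliography}{99}

\bibitem{HJ}
H.~T. Hall and C.~R. Johnson, ``Bounded ratios of products of principal minors
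of positive definite matrices,'' arXiv:0806.2645, 2008.

\bibitem{BB}
T.~Boege and L.~Bouthat, ``Sharp inequalities for products of principal minors
of positive definite matrices,'' arXiv:2606.23632, 2026.

\bibitem{Sendov}
H.~Sendov, ``A bounded determinantal ratio for positive definite matrices,''
arXiv:2607.27216, 2026.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas, ``Determinant inequalities via information
theory,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~9, pp.~384--392, 1988.

\bibitem{CGY}
T.~Chan, D.~Guo, and R.~Yeung, ``Entropy functions and determinant
inequalities,'' arXiv:1201.5241, 2012.

\bibitem{JB}
C.~R. Johnson and W.~W. Barrett, ``Determinantal inequalities for positive
definite matrices,'' \emph{Discrete Math.}, vol.~119, pp.~97--106, 1993.

\bibitem{Mnev}
N.~E. Mn\"ev, ``The universality theorems on the classification problem of
configuration varieties and convex polytopes varieties,'' in \emph{Topology and
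Geometry: Rohlin Seminar}, Lecture Notes in Math., vol.~1346. Springer, 1988,
pp.~527--543.

\bibitem{Shor}
P.~W. Shor, ``Stretchability of pseudolines is NP-hard,'' in \emph{Applied
Geometry and Discrete Mathematics}. Amer. Math. Soc., 1991, pp.~531--554.

\bibitem{Boege}
T.~Boege, ``The Gaussian conditional independence inference problem,'' Ph.D.
dissertation, Otto-von-Guericke-Universit\"at Magdeburg, 2022.

\bibitem{KR}
T.~Kaced and A.~Romashchenko, ``Conditional information inequalities for
entropic and almost entropic points,'' \emph{IEEE Trans. Inform. Theory},
vol.~59, pp.~7149--7167, 2013.

\bibitem{Undec}
``Undecidability of bag query containment and unconditional linear information
inequalities,'' arXiv:2612.24918, 2026.

\bibitem{Images}
``Universal linear images of entropy and rank cones,'' arXiv:2612.24922, 2026.

\bibitem{BCR}
J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer,
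1998.

\bibitem{SS}
M.~Schaefer and D.~\v{S}tefankovi\v{c}, ``Fixed points, Nash equilibria, and
the existential theory of the reals,'' \emph{Theory Comput. Syst.}, vol.~60,
pp.~172--193, 2017.

\bibitem{Solerno}
P.~Solern\'o, ``Effective {\L}ojasiewicz inequalities in semialgebraic
geometry,'' \emph{Appl. Algebra Engrg. Comm. Comput.}, vol.~2, pp.~1--14, 1991.

\bibitem{BM}
S.~Basu and A.~Mohammad-Nezhad, ``Improved effective {\L}ojasiewicz inequality
and applications,'' \emph{Forum Math. Sigma}, vol.~12, 2024.

\bibitem{Berkowitz}
S.~J. Berkowitz, ``On computing the determinant in small parallel time using a
small number of processors,'' \emph{Inform. Process. Lett.}, vol.~18,
pp.~147--150, 1984.

\bibitem{BPR}
S.~Basu, R.~Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic
Geometry}, 2nd~ed. Springer, 2006.

\bibitem{BC}
P.~B\"urgisser and F.~Cucker, ``Exotic quantifiers, complexity classes, and
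complete problems,'' \emph{Found. Comput. Math.}, vol.~9, pp.~135--170, 2009.

\bibitem{MW}
A.~Macintyre and A.~J. Wilkie, ``On the decidability of the real exponential
field,'' in \emph{Kreiseliana}. A~K Peters, 1996, pp.~441--467.

\bibitem{GMM}
A.~G\'omez, C.~Mej\'{\i}a, and J.~A. Montoya, ``Defining the almost-entropic
regions by algebraic inequalities,'' \emph{Int. J. Inf. Coding Theory}, vol.~4,
pp.~1--18, 2017.

\bibitem{Wilkie}
A.~J. Wilkie, ``Model completeness results for expansions of the ordered field
of real numbers by restricted Pfaffian functions and the exponential
function,'' \emph{J. Amer. Math. Soc.}, vol.~9, pp.~1051--1094, 1996.

\bibitem{Miller}
C.~Miller, ``Exponentiation is hard to avoid,'' \emph{Proc. Amer. Math. Soc.},
vol.~122, pp.~257--259, 1994.

\end{thebibliography}

\end{document}
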